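# A Direct Proof of the DAgger Guarantee for Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

DAgger trains a policy on the states visited by its predecessors. Ross, Gordon and Bagnell showed that, on a task of horizon $T$, $\tilde O(T)$ iterations yield a policy whose loss on its own states is at most the best aggregate training loss plus $O(1/T)$. Existing proofs combine a regret theorem for Follow-The-Leader with a total variation estimate that accounts for the expert's interventions. We give a self-contained proof that needs neither. It shows that a poor policy forces the optimal aggregate training loss to rise, and sums this one inequality. The same treatment of the expert shortens the reduction to arbitrary no-regret learners, with infinite or finite samples.

## 1 INTRODUCTION

A policy learned by imitation is tested on states that its own actions produce, so a small error on the expert's trajectories need not lead to good behavior. The DAgger algorithm of Ross, Gordon and Bagnell (2011), cited below as RGB, addresses this by running the current policy, asking the expert to label the visited states, and retraining on all data collected so far. Their main result (RGB, Theorem 3.1) says that one of the first $\tilde O(T)$ policies performs almost as well on its own states as the best fixed policy does on the aggregate data.

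The known proof has two layers. One bounds the regret of the retraining rule, using a stability or perturbation lemma for strongly convex minimization. The other bounds the distance between the state distributions with and without the expert's help, converts that distance into a loss, and sums the resulting penalties.

We instead follow a single number, the optimal value of the training problem. Suppose the current policy is poor on its own states. After a few iterations the expert rarely intervenes, so the policy is also poor on the new data. Any candidate for the next policy must then pay. If it stays near the current policy, it pays on the new data. If it moves away, it pays on the old data. Hence the optimal value rises, and the total rise is at most its final value.

The ingredients are familiar, and we credit them in Section 2. The contribution is to dispense with the intermediate results. The proof uses no distance between distributions, no bound on the movement of the policies, no subgradients and no quoted regret bound. Its only fact from convexity is proved in one line.

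Section 2 fixes notation and reviews earlier proofs. Section 3 states the guarantees and Section 4 proves them, with the main theorem in Section 4.1. Section 5 shows that a Lipschitz condition, which RGB use through the regret bound they cite, cannot be dropped.

## 2 PRELIMINARIES

Let $\Pi$ be the policy class, $\pi^*$ the expert and $T$ the horizon. Write $d_\pi$ for the law of the state at a uniformly random time in a $T$-step run of $\pi$. The surrogate loss $\ell(s,\pi)$ takes values in $[0,\ell_{\max}]$. Any bounded loss has this form after adding a constant, which changes none of the differences of losses that we bound. The loss of a policy on its own states is
$$L(\pi)=\mathbb E_{s\sim d_\pi}[\ell(s,\pi)].$$

A learner produces policies $\hat\pi_1,\hat\pi_2,\ldots\in\Pi$. Iteration $i$ collects data with a mixture $\pi_i$. At each step an independent coin hands control to $\pi^*$ with probability $\beta_i$, and to $\hat\pi_i$ otherwise. Define
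$$\ell_i(\pi)=\mathbb E_{s\sim d_{\pi_i}}[\ell(s,\pi)],\qquad F_n=\sum_{i=1}^n\ell_i,\qquad V_n=\min_{\pi\in\Pi}F_n(\pi),\qquad \epsilon_N=\frac{V_N}{N}.$$
As in RGB, these minima are assumed to be attained. We bound
$$\bar L_N=\frac1N\sum_{i=1}^N L(\hat\pi_i).$$
This is the loss of running a uniformly chosen iterate, and it is at least the loss of the best iterate.

For $\Pi$ a convex subset of a normed space, $f$ is *$\mu$-strongly convex* if
$$f((1-t)x+ty)\le(1-t)f(x)+tf(y)-\tfrac\mu2t(1-t)\|y-x\|^2$$
for all $x,y\in\Pi$ and $t\in[0,1]$. If $x$ minimizes $f$, the left side is at least $f(x)$. Subtracting $f(x)$, dividing by $t$ and letting $t\downarrow0$ gives the standard inequality
$$f(y)\ge f(x)+\tfrac\mu2\|y-x\|^2.\tag{1}$$

### 2.1 Comparing State Distributions

RGB (Lemma 4.1) prove $\|d_{\pi_i}-d_{\hat\pi_i}\|_1\le2T\beta_i$ by conditioning on whether the expert ever acts. Similar conditioning appears in Kakade and Langford (2002). RGB then pass from distance to loss, split the iterations at $\beta_i=1/T$, and sum a geometric tail. Ross and Bagnell (2014) also work through $L_1$ distances.

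We keep their event, but a distance gives more than is needed, since it controls all bounded functions in both directions. A lower bound on one nonnegative function follows by discarding the trajectories on which the expert acts.

### 2.2 Stability of the Leader

RGB quote the logarithmic regret of Follow-The-Leader on Lipschitz, strongly convex losses (Hazan et al., 2007; Kakade and Tewari, 2008). Saha et al. (2012) give a short proof of it. They bound the distance between consecutive minimizers, show that playing the next minimizer has no positive regret (the "be the leader" argument; see Kalai and Vempala, 2005), and connect the two by Lipschitz continuity. For DAgger, the steps of Section 2.1 must still be added.

### 2.3 Perturbation of the Objective

The closest proof, and the shortest we know, is that of Cheng and Boots (2018, Theorem 1). They telescope the aggregate objectives, in a lemma that allows any starting index. They then bound each gap $F_n(\hat\pi_n)-F_n(\hat\pi_{n+1})$ by a subgradient perturbation lemma quoted from McMahan (2017). Their theorem has no expert mixing, so it too needs Section 2.1 to give the result of RGB.

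The telescoping of optimal values and the completion of a square in our proof come from this line of work. We use the curvature of the *old* objective at its known minimizer, so (1) replaces the perturbation lemma. We also start the sum after the expert has faded out, which handles the arbitrary first policy and the heavily mixed iterations together.

## 3 DATASET AGGREGATION

With infinitely many trajectories per iteration, the algorithm of RGB is as follows.

> **Algorithm 3.1 (DAgger).** Start from any $\hat\pi_1\in\Pi$. For $i=1,\dots,N$, run $\pi_i$, obtain $\ell_i$ from the expert's labels, and let $\hat\pi_{i+1}$ minimize $F_i$ over $\Pi$. Output the best of $\hat\pi_1,\dots,\hat\pi_N$.

The theorems of this section assume:

* **(A)** $\Pi$ is convex, and each $\ell(s,\cdot)$ is $\mu$-strongly convex and $G$-Lipschitz on $\Pi$, with $\mu>0$.
* **(B)** $\beta_i\le(1-\alpha)^{i-1}$ for some $\alpha\in(0,1]$, where $0^0=1$.

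The statement in RGB names only strong convexity and boundedness. Lipschitz continuity is a hypothesis of the work they invoke for the regret bound (Kakade and Tewari, 2008), and Section 5 shows that the theorem is false without it. Constants in $O(\cdot)$ depend only on $\mu,G,\ell_{\max},\alpha$.

**Theorem 3.1 (main theorem of RGB).** *Let $N\ge2$ and $k=\lceil\alpha^{-1}\log(NT)\rceil$. Then DAgger satisfies*
$$\min_{i\le N}L(\hat\pi_i)\le\bar L_N\le\epsilon_N+\frac{(k+1)\ell_{\max}}{N}+\frac{G^2(1+\log N)}{2\mu N}.$$
*In particular, if $T\ge3$ and $N\ge T\log T$, some iterate has $L(\hat\pi_i)\le\epsilon_N+O(1/T)$.*

Next let $J(\pi)$ be the expected total of a task cost $C(s,a)\in[0,1]$ over $T$ steps. For statements about $J$, assume that $\ell(s,\pi)$ is at least the probability that $\pi$ disagrees with the expert's action $\pi^*(s)$. Assume also that, at states the learner visits, a single deviation raises the expert's expected cost-to-go by at most $u\ge0$.

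**Theorem 3.2.** *Some iterate satisfies*
$$J(\hat\pi_i)\le J(\pi^*)+uT\epsilon_N+O\big(uT\log(NT)/N\big).$$
*Thus $\tilde O(uT)$ iterations make the last term $O(1)$.*

**Finite Sample Results.** Suppose iteration $i$ draws $m\ge1$ fresh trajectories. Let $\hat\ell_i(\pi)$ be the average of $\ell(s,\pi)$ over their states. DAgger now trains on $\hat\ell_i$ in place of $\ell_i$. Put $\hat\epsilon_N=\min_{\pi\in\Pi}\frac1N\sum_{i\le N}\hat\ell_i(\pi)$.

**Theorem 3.3.** *With probability at least $1-\delta$, some iterate satisfies $L(\hat\pi_i)\le\hat\epsilon_N+\eta$ and $J(\hat\pi_i)\le J(\pi^*)+uT(\hat\epsilon_N+\eta)$, where*
$$\eta=O\left(\frac{\log(NT)}{N}+\sqrt{\frac{\log(1/\delta)}{mN}}\right).$$

For $\delta\le1/e$ and $u\ge1$, the choices $N\ge T^2\log(1/\delta)$ and $N\ge u^2T^2\log(1/\delta)$ give Theorems 3.3 and 3.4 of RGB, respectively.

## 4 THEORETICAL ANALYSIS

### 4.1 Growth of the Training Loss

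*Proof of Theorem 3.1.* The bound is trivial for $N\le k$, so let $N>k$.

With probability $w_i=(1-\beta_i)^T$, all $T$ coins choose the learner. Given this event, a run of $\pi_i$ is distributed as a run of $\hat\pi_i$. All other runs have nonnegative loss, so
$$\ell_i(\hat\pi_i)\ge w_iL(\hat\pi_i).\tag{2}$$
For $i>k$, assumption (B) gives $w_i\ge1-Te^{-\alpha k}\ge1-1/N$.

For $n\ge1$, the function $F_n$ is $n\mu$-strongly convex with minimizer $\hat\pi_{n+1}$, and $\ell_{n+1}$ is $G$-Lipschitz. So for any $\pi\in\Pi$, with $r=\|\pi-\hat\pi_{n+1}\|$,
$$F_{n+1}(\pi)\ \ge\ \underbrace{V_n+\tfrac{n\mu}2r^2}_{\text{old data, by (1)}}\ +\ \underbrace{\ell_{n+1}(\hat\pi_{n+1})-Gr}_{\text{new data}}.$$
Minimizing the right side over $r$ and then the left side over $\pi$ gives
$$V_{n+1}-V_n\ \ge\ \ell_{n+1}(\hat\pi_{n+1})-\frac{G^2}{2\mu n}.\tag{3}$$
Sum over $k\le n<N$, using (2) and $V_k\ge0$:
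$$N\epsilon_N\ \ge\ V_N-V_k\ \ge\ \Big(1-\frac1N\Big)\sum_{i=k+1}^NL(\hat\pi_i)-\frac{G^2}{2\mu}(1+\log N).$$
Since $L\le\ell_{\max}$, the first term on the right is at least $N\bar L_N-(k+1)\ell_{\max}$. Dividing by $N$ proves the bound. The error is $O(\log(NT)/N)$, which is $O(1/T)$ when $N\ge T\log T$. ∎

### 4.2 Guarantees for Other Learners

RGB also state their reduction for any online learner. For this, (2) is all that is needed. We drop (A) and (B), let the policies $\hat\pi_i\in\Pi$ and probabilities $\beta_i$ be arbitrary, and write
$$\gamma_N=\frac1N\sum_{i=1}^N\ell_i(\hat\pi_i)-\epsilon_N,\qquad B_N=\sum_{i=1}^N(1-w_i).$$
Here $\gamma_N$ is the average regret. The number $B_N$ is the expected count of runs in which the expert acts, if each iteration makes one run.

**Theorem 4.1.** *For any learner, $\bar L_N\le\epsilon_N+\gamma_N+\ell_{\max}B_N/N$. If $B_N<N$, then also*
$$\min_{i\le N}L(\hat\pi_i)\le\frac{\epsilon_N+\gamma_N}{1-B_N/N}.$$

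*Proof.* Summing (2) gives $\sum_iw_iL(\hat\pi_i)\le N(\epsilon_N+\gamma_N)$. The left side is at least $N\bar L_N-\ell_{\max}B_N$, and also at least $(N-B_N)\min_iL(\hat\pi_i)$. ∎

Because $1-w_i\le\min(1,T\beta_i)$, we have $B_N\le n+T\sum_{i=n+1}^N\beta_i$ for every $0\le n\le N$. Taking $n$ to be the last index with $\beta_n>1/T$, or $0$ if there is none, yields Theorem 4.1 of RGB with half their mixing term. The second bound does not involve $\ell_{\max}$, and holds for unbounded nonnegative losses with finite expectations.

**Finite Sample Case.** Like RGB, we follow the online-to-batch method of Cesa-Bianchi et al. (2004). We use the following form of the Hoeffding–Azuma inequality (see Cesa-Bianchi and Lugosi, 2006, Appendix A). If $X_1,\dots,X_M\in[0,b]$ are adapted to a filtration $(\mathcal F_t)$, then with probability at least $1-\delta$,
$$\sum_{t=1}^M\mathbb E[X_t\mid\mathcal F_{t-1}]\le\sum_{t=1}^MX_t+b\sqrt{\tfrac M2\log(1/\delta)}.$$
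Let $\hat\gamma_N=\frac1N\sum_i\hat\ell_i(\hat\pi_i)-\hat\epsilon_N$ be the average regret on the samples.

**Theorem 4.2.** *For any learner that fixes $\hat\pi_i$ before the trajectories of iteration $i$ are drawn, with probability at least $1-\delta$,*
$$\bar L_N\le\hat\epsilon_N+\hat\gamma_N+\frac{\ell_{\max}B_N}{N}+\ell_{\max}\sqrt{\frac{\log(1/\delta)}{2mN}}.$$

*Proof.* Let $X_{ij}$ be the average loss of $\hat\pi_i$ on the $j$th trajectory of iteration $i$ if all its coins choose the learner, and $0$ otherwise. Then $X_{ij}\in[0,\ell_{\max}]$, its mean given the past is $w_iL(\hat\pi_i)$, and $\sum_jX_{ij}\le m\hat\ell_i(\hat\pi_i)$. Applying the inequality to these $mN$ variables in the order drawn gives
$$\frac1N\sum_{i=1}^Nw_iL(\hat\pi_i)\le\hat\epsilon_N+\hat\gamma_N+\ell_{\max}\sqrt{\frac{\log(1/\delta)}{2mN}}.$$
The left side is at least $\bar L_N-\ell_{\max}B_N/N$. ∎

With the bound on $B_N$ above, this implies Theorem 4.2 of RGB.

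### 4.3 Remaining Guarantees

The passage from $L$ to $J$ is the usual performance difference argument (Kakade and Langford, 2002; RGB, Theorem 2.2). We include it for completeness and claim no simplification of it.

*Proof of Theorem 3.2.* Let $W_t(s)$ be the expert's expected cost over times $t,\dots,T$ from state $s$, with $W_{T+1}=0$. Telescoping along a run of an iterate $\pi$ gives
$$J(\pi)-J(\pi^*)=\sum_{t=1}^T\mathbb E\big[C(s_t,a_t)+W_{t+1}(s_{t+1})-W_t(s_t)\big].$$
Given $(s_t,a_t)$, the bracket has mean $0$ if $a_t=\pi^*(s_t)$, and mean at most $u$ otherwise. Hence
$$J(\pi)\le J(\pi^*)+uTL(\pi).\tag{4}$$
Now apply Theorem 3.1. ∎

*Proof of Theorem 3.3.* The functions $\hat\ell_i$ are $\mu$-strongly convex and $G$-Lipschitz, so (3) holds for the sampled losses and their optimal values. Sum it over $1\le n<N$ and use $\hat\ell_1(\hat\pi_1)\le\ell_{\max}$ to get
$$N\hat\gamma_N\le\ell_{\max}+\frac{G^2}{2\mu}(1+\log N).$$
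Also $B_N\le k+1$, since $1-w_i\le1/N$ for $i>k$. Theorem 4.2 and (4) finish the proof. ∎

## 5 THE LIPSCHITZ CONDITION

The following example shows that stating the Lipschitz condition does not weaken the theorem. Boundedness and strong convexity alone give no guarantee after any prescribed number of iterations.

**Proposition 5.1.** *There are a system and a $2$-strongly convex loss with values in $[0,3]$ with the following property. For all $T\ge2$ and $N\ge1$, DAgger with $\beta_i=0$ and a suitable initial policy has $\epsilon_N=4^{-N}$, while $L(\hat\pi_i)\ge1/2$ for every $i\le N$.*

*Proof.* States and actions lie in $[0,1]$. The initial state is $0$, and each later state equals the preceding action. Policy $x\in\Pi=[0,1]$ always plays $x$. The expert never acts, so it enters only through the loss. Set $\ell(0,x)=x^2$ and
$$\ell(s,x)=x^2+\max(0,\,2-x/s)\qquad(s>0).$$
Start from $x_1=4^{-N}$. We claim that the iterates are $x_i=2^{i-1}x_1$ for $i\le N+1$. If this holds up to some $n\le N$, then $x_n\le2^{-N-1}$ and
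$$F_n(x)=nx^2+\Big(1-\frac1T\Big)\sum_{i=1}^n\max(0,\,2-x/x_i).$$
On $[2x_n,1]$ this equals $nx^2$ and increases. On $[0,2x_n)$ its right derivative is at most $4nx_n-1/(2x_n)$, which is negative because $8nx_n^2\le2N4^{-N}<1$. So $x_{n+1}=2x_n$, proving the claim.

It follows that $\epsilon_N=x_{N+1}^2=4^{-N}$, whereas $L(x_i)=x_i^2+1-1/T\ge1/2$. ∎

## 6 FUTURE WORK

The proof of Theorem 3.1 uses convexity only through the quadratic growth of $F_n$ about its minimizer, for $n\ge k$. It would be useful to identify nonconvex policy classes for which aggregated data produce such growth. Another question is whether following the optimal training loss can shorten the proofs of fast high-probability rates, such as those of Yan et al. (2021) for smooth losses.
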